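# Choosing a Good Toolkit by Thompson Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Francetich and Kreps (2014) study a decision maker who repeatedly chooses a toolkit while uncertain which of finitely many finite-support distributions governs the values of her tools. They prove that, with a strictly positive prior, Thompson sampling and a payoff-weighted variation almost surely earn the full-information payoff on average. Under an identification condition, her posterior also converges to the truth. This paper obtains both conclusions, for both rules, from one telescoping sum. The proof uses Bayes' rule, the Cauchy–Schwarz inequality, and the fact that a nonnegative series with finite expectation converges almost surely. It invokes no martingale theorem, law of large numbers, or regret bound.

## 1. Introduction

A decision maker can come to act correctly without ever finding out what is true. This complicates the analysis of learning by doing, because the natural order of argument (beliefs converge to the truth, and so actions become optimal) is unavailable.

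Think of a technician who pays for each tool she takes to work and sees the value of only those tools. She has several hypotheses about how values are distributed. Each morning she draws one hypothesis from her current beliefs and packs the kit that would be best if it were true. This is the heuristic of Thompson (1933). If the kits she packs look alike under two hypotheses, she may remain undecided between them forever.

Proposition 6 of Francetich and Kreps (2014), hereafter FK, says that such indecision costs her nothing in the long run.[1] It is the most substantial of their theoretical results. Their proof passes to the limit of the posteriors and shows that a toolkit carried infinitely often has its distribution learned. It then defines a relation among hypotheses, takes its transitive closure, and uses conservation of probability to produce cycles along which optimal payoffs must be equal. A submartingale lemma and a strong law for martingales are imported along the way.

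The proof given here looks at two hypotheses at a time. The geometric mean of their posterior probabilities falls, in expectation, whenever she carries a toolkit that can tell them apart, and it can fall by at most one in total. Both parts of FK's proposition follow from this fact, with no need to construct limiting beliefs.

The bandit-learning literature offers other routes to parts of the result. The closest is that of Kalkanlı and Özgür (2020), who prove almost-sure convergence of action frequencies for general priors. They assume sublinear Bayesian regret, which must be supplied by a separate theorem such as that of Russo and Van Roy (2016), and then apply martingale convergence and a conditional Borel–Cantelli theorem. Their argument relies on exact probability matching, which FK's weighted variation lacks, and it does not address identification of the true hypothesis. Leike, Lattimore, Orseau, and Hutter (2016) treat far more general environments, again through limiting posteriors, and obtain convergence in mean. The present argument exploits the finiteness of FK's model, and so dispenses with these limit theorems and with the imported regret bound.

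Its ingredients have antecedents. Square roots of likelihoods are the device of Kakutani (1948), and Walker (2004) uses them to prove posterior consistency. Square-root potentials and Hellinger distances appear in the analyses of posterior sampling by Bubeck and Sellke (2019) and Agarwal and Zhang (2022), respectively. Bounding squared per-period losses by a telescoping sum is the plan of Russo and Van Roy (2016). Approximate forms of the comparison (3.2) below are used by Liu and Li (2015) and by Leike et al. (2016). The closing subsequence argument is that of Rajchman's strong law (Chung 2001, Section 5.1). The contribution here is to apply the square-root device to pairs of hypotheses, so that a single estimate governs both beliefs and mistakes.

Section 2 sets out the model. Section 3 states the theorem and explains the argument, and Section 4 records two by-products. Complete proofs are in the appendix.

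[1] All numbering and comparisons refer to the 2014 working paper. The authors return to Bayesian heuristics in Francetich and Kreps (2019), whose proofs I have not examined.

## 2. Formulation

The model is FK's.

- There is a finite set $X$ of tools. At each date $t=0,1,\ldots$, the decision maker carries a toolkit $K_t\subseteq X$.
- There are finitely many hypotheses $\mu_1,\ldots,\mu_I$, each a finite-support distribution on $R_+^X$. The index $\theta$ of the true one has a strictly positive prior $\pi^0$. Given $\theta$, the value vectors $v_0,v_1,\ldots$ are i.i.d. with distribution $\mu_\theta$.
- At date $t$ she observes $Y_t:=(v_t(x)1_{K_t}(x))_{x\in X}$ and receives
$$W(v_t,K_t):=U(Y_t)-\sum_{x\in K_t}c_x,$$
where $U$ is nonnegative and nondecreasing and the $c_x$ are positive costs.
- A *strategy* selects $K_t$ using past observations and private randomization that is independent of $(\theta,v_0,v_1,\ldots)$.

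Because the prior is strictly positive, whatever holds almost surely also holds almost surely under each hypothesis.

### Notation

Let $\pi^t$ be her posterior just before she chooses $K_t$. Write $w_i(K)$ for the mean of $W(v,K)$ under $\mu_i$, $w_i^*$ for its maximum over $K$, and $\mathcal K_i^*$ for the set of maximizers. The empty toolkit is available, so $w_i^*\ge0$. She makes a *mistake* at date $t$ if $K_t\notin\mathcal K_\theta^*$.

Let $p_i(y\mid K)$ be the probability under $\mu_i$ of observing $y$ when carrying $K$. Say that $K$ *separates* $i$ and $j$ if $p_i(\cdot\mid K)\ne p_j(\cdot\mid K)$. The payoff from $K$ is a function of the observation. So if $K$ does not separate $i$ and $j$, its payoff has the same distribution under both, and in particular $w_i(K)=w_j(K)$.

### An identification condition

The following condition, which keeps FK's label, is needed only for conclusions about beliefs.

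**Condition C.** *Whenever $i\neq j$ and $K\in\mathcal K_i^*\cup\mathcal K_j^*$, the hypotheses $\mu_i$ and $\mu_j$ give $W(v,K)$ different distributions.*

## 3. Thompson Sampling

**The heuristic and its variation.** *Fix a toolkit $K_j^*\in\mathcal K_j^*$ for each $j$. At date $t$, draw an index $J_t$, equal to $j$ with probability $q_j^t$, and carry $K^*_{J_t}$. In Thompson sampling, $q_j^t=\pi_j^t$. In the variation, $q_j^t$ is proportional to $\pi_j^t(w_j^*+a)$, for a constant $a>0$.*

The only property of these probabilities that will be used is that, for some constant $b\geq 1$,

$$\pi_j^t/b\;\le\;q_j^t\;\le\;b\,\pi_j^t\qquad\text{for all }j\text{ and }t. \tag{3.1}$$

For Thompson sampling, take $b=1$. For the variation, take $b=\max_j(w_j^*+a)/\min_j(w_j^*+a)$.

**Proposition 1** (FK, Proposition 6). *Suppose the decision maker uses Thompson sampling, its variation, or any other drawing probabilities satisfying (3.1).*

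*(a) If Condition C holds, then $\pi^t_\theta\to1$ almost surely.*

*(b) With or without Condition C,*
$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}W(v_t,K_t)=w_\theta^*\quad\text{almost surely.}$$

The obstacle to proving (b) is that a mistake need not teach her anything.

**Example 3.1.** There is one tool $x$, with cost 1, and $U(v)=v(x)$. The tool is worth either 2 or 0, and the probability of 2 is $3/4$ under $\mu_1$ and $1/4$ under $\mu_2$. Then $K_1^*=\{x\}$ and $K_2^*=\emptyset$. If $\mu_2$ is true, her mistakes produce the evidence that corrects them. If $\mu_1$ is true, her mistakes produce no evidence, and she learns only on the days when she chooses well.

At least one of these two sources of evidence is always present: *if $K_j^*$ is not optimal under $\mu_i$, then $K_i^*$ or $K_j^*$ separates $i$ and $j$.* For if neither did,

$$w_i(K_j^*)=w_j(K_j^*)\;\ge\;w_j(K_i^*)=w_i(K_i^*)=w_i^*. \tag{3.2}$$

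It does not matter which of the two separates. Given her information, the chance that $i$ is true and $j$ is drawn is at most $b\,\pi_i^t\pi_j^t$, an expression that is symmetric in $i$ and $j$. Either toolkit drives this product down, and does so fast enough that the probabilities of a mistake are square-summable over time. A second-moment calculation then gives (b).

## 4. Two Further Results

FK state, in their footnote 30, a belief that the toolkits $K_j^*$ need not be fixed in advance. The pairwise argument confirms this.

**Proposition 2.** *Proposition 1 remains true if, on drawing $j$, the decision maker carries any member of $\mathcal K_j^*$, selected according to the date, her history, and private randomization.*

The same estimate applies to FK's heuristic of *slightly bridled optimism*. Under this heuristic she fixes $\epsilon\in(0,1/I)$ and carries $K_j^*$ for some $j$ that maximizes $w_j^*$ subject to $\pi_j^t>\epsilon$.

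**Proposition 3.** *Under slightly bridled optimism with threshold $\epsilon\in(0,1/I)$, average payoffs converge to $w_\theta^*$ with probability at least $1-I\epsilon$.*

Letting $\epsilon\downarrow0$ gives FK's Proposition 7. Their proof bounds the probability of failure by a quantity of order $1/\ln(1/\epsilon)$.

## Appendix

Probabilities $\mathbf P$ and expectations $\mathbf E$ are computed under the prior. Let $F_t$ be the $\sigma$-field generated by everything the decision maker has observed or drawn before her date-$t$ choice, so that $\pi_i^t=\mathbf P(\theta=i\mid F_t)$. By the definition of a strategy, her date-$t$ draw is independent of $\theta$ given $F_t$, and $v_t$ has distribution $\mu_\theta$ given $\theta$, $F_t$, and $K_t$.

**Lemma.** *For every strategy and every pair $i,j$,*
$$\sum_{t=0}^\infty\mathbf E\Big[\pi_i^t\pi_j^t\,1_{\{K_t\text{ separates }i\text{ and }j\}}\Big]<\infty .$$

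*Proof.* Put $Z_t:=\sqrt{\pi_i^t\pi_j^t}$ and
$$h(K):=1-\sum_y\sqrt{p_i(y\mid K)\,p_j(y\mid K)}=\frac12\sum_y\Big(\sqrt{p_i(y\mid K)}-\sqrt{p_j(y\mid K)}\Big)^2 .$$
Then $h\ge0$. There are finitely many toolkits, so for some $\eta>0$ we have $h(K)\ge\eta$ whenever $K$ separates $i$ and $j$.

Given $F_t$ and $K_t$, the observation $y$ has probability $\bar p(y):=\sum_k\pi_k^t\,p_k(y\mid K_t)$ and leads to the posterior $\pi_k^{t+1}=\pi_k^t\,p_k(y\mid K_t)/\bar p(y)$. When we average $Z_{t+1}$ over $y$, the denominator cancels:
$$\mathbf E[Z_{t+1}\mid F_t,K_t]=\sum_y\sqrt{\pi_i^t\,p_i(y\mid K_t)\;\pi_j^t\,p_j(y\mid K_t)}=Z_t\big(1-h(K_t)\big).$$
(Terms with $\bar p(y)=0$ vanish.) Taking expectations and telescoping gives $\sum_t\mathbf E[Z_t\,h(K_t)]\le \mathbf E[Z_0]\le1$. Since $\pi_i^t\pi_j^t\le Z_t$, the sum in the lemma is at most $1/\eta$. ∎

### Proof of Proposition 1

Given $F_t$, she carries $K_j^*$ with probability at least $\pi_j^t/b$. So the lemma yields

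$$\sum_t\mathbf E\big[\pi_i^t(\pi_j^t)^2\big]<\infty\qquad\text{whenever $K_j^*$ separates $i$ and $j$.}\tag{A.1}$$

*Beliefs.* Under Condition C, (A.1) applies to all $i\ne j$. Its left-hand side equals $\mathbf E\big[1_{\{\theta=i\}}\sum_t(\pi_j^t)^2\big]$. Hence, almost surely on $\{\theta=i\}$, we have $\pi_j^t\to0$ for every $j\ne i$. This proves (a).

*Mistakes.* Now drop Condition C. The probability of a mistake at date $t$ is
$$m_t=\sum_{(i,j):\,K_j^*\notin\mathcal K_i^*}\mathbf E[\pi_i^tq_j^t]\;\le\;b\sum_{(i,j):\,K_j^*\notin\mathcal K_i^*}\mathbf E[\pi_i^t\pi_j^t].$$
For each pair in this sum, (3.2) shows that (A.1) applies to $(i,j)$ or to $(j,i)$. Moreover,
$$\big(\mathbf E[\pi_i^t\pi_j^t]\big)^2\le\mathbf E\big[(\pi_i^t\pi_j^t)^2\big]\le\min\Big\{\mathbf E\big[\pi_i^t(\pi_j^t)^2\big],\ \mathbf E\big[\pi_j^t(\pi_i^t)^2\big]\Big\}.$$
Thus $(m_t)$ is bounded by a finite sum of square-summable sequences, and so is square-summable. By Cauchy–Schwarz, $\sum_{t<T}m_t=O(\sqrt T)$.

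*Payoffs.* Let $D_t:=w_\theta^*-W(v_t,K_t)$ and $S_T:=\sum_{t<T}D_t$. Payoffs take finitely many values, so $|D_t|\le B$ for some constant $B$. Condition on $\theta$, $F_t$, and $K_t$. Then $D_s$ is known for $s<t$, while $D_t$ has mean $w_\theta^*-w_\theta(K_t)$, which is zero unless $K_t$ is a mistake. Therefore $\mathbf E[D_sD_t]\le B^2m_t$ for $s<t$, and

$$\mathbf E\big[(S_T/T)^2\big]\le\frac{B^2}{T}\Big(1+2\sum_{t<T}m_t\Big)=O(T^{-1/2}).\tag{A.2}$$

These bounds are summable along $T=n^3$, so $S_{n^3}/n^3\to0$ almost surely. For $n^3\le T<(n+1)^3$,
$$\frac{|S_T|}{T}\le\frac{|S_{n^3}|}{n^3}+B\,\frac{(n+1)^3-n^3}{n^3}.$$
Hence $S_T/T\to0$ almost surely, which is (b). ∎

### Proof of Proposition 2

We may suppose that, before drawing $J_t$, she decides for every $j$ which toolkit $K_{j,t}\in\mathcal K_j^*$ she will carry if $J_t=j$. Include these decisions in $F_t$, which leaves $\pi^t$ unchanged. Let $A_t^{ij}\in F_t$ be the event that $K_{j,t}$ separates $i$ and $j$. The lemma and (3.1) give, for all $i$ and $j$,
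$$\sum_t\mathbf E\big[\pi_i^t(\pi_j^t)^2\,1_{A_t^{ij}}\big]<\infty .$$
Under Condition C, $A_t^{ij}$ is certain for $i\neq j$, and (a) follows as before.

For (b), let $M_t^{ij}:=\{K_{j,t}\notin\mathcal K_i^*\}$, so that $m_t\le b\sum_{i,j}\mathbf E[\pi_i^t\pi_j^t1_{M_t^{ij}}]$. Applied to $K_{i,t}$ and $K_{j,t}$, (3.2) shows that $M_t^{ij}\subseteq A_t^{ij}\cup A_t^{ji}$. Hence
$$\Big(\mathbf E\big[\pi_i^t\pi_j^t1_{M_t^{ij}}\big]\Big)^2\le\mathbf E\big[\pi_i^t(\pi_j^t)^21_{A_t^{ij}}\big]+\mathbf E\big[\pi_j^t(\pi_i^t)^21_{A_t^{ji}}\big].$$
So $(m_t)$ is again square-summable, and the payoff step applies unchanged. ∎

### Proof of Proposition 3

Suppose that $\theta=i$, that $\pi_i^t>\epsilon$, and that the index $j$ selected at date $t$ leads to a mistake. Then $\pi_i^t\pi_j^t>\epsilon^2$. Also $w_i(K_t)<w_i^*\le w_j^*=w_j(K_t)$, so $K_t$ separates $i$ and $j$. By the lemma, summed over pairs, the probabilities
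$$m_t':=\mathbf P\big(K_t\notin\mathcal K_\theta^*\text{ and }\pi_\theta^t>\epsilon\big)$$
have a finite sum.

Put $D_t':=D_t1_{\{\pi_\theta^t>\epsilon\}}$. The indicator is determined by $\theta$ and $F_t$, so the payoff step applies with $D_t'$ and $m_t'$ in place of $D_t$ and $m_t$. The averages of $D_t'$ therefore tend to zero almost surely. Consequently, average payoffs converge to $w_\theta^*$ almost surely on the event that $\pi_\theta^t>\epsilon$ for all $t$.

Let $\tau_i$ be the first date, if any, at which $\pi_i^t\le\epsilon$. The complement of that event has probability
$$\sum_i\sum_t\mathbf P(\theta=i,\ \tau_i=t)=\sum_i\sum_t\mathbf E\big[\pi_i^t1_{\{\tau_i=t\}}\big]\le I\epsilon. \qquad ∎$$
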